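# On Bregman Growth of Gradient Dominated Functions without Symmetry and Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function satisfying the quadratic Łojasiewicz gradient inequality grows quadratically away from its minimizers. Bauschke, Bolte, Chen, Teboulle and Wang introduced two Bregman versions of this inequality, with constants $\tau$ and $\mu$. We ask whether they still imply growth, for differentiable and possibly nonconvex functions. The answer has a threshold. For every Legendre kernel whose conjugate has open domain, the first inequality with $\tau>1$, or the second with $\mu\ge1$, forces the existence of interior minimizers. Moreover, each interior point $x$ has such a minimizer $z$ with $f(x)-\inf f\ge\gamma D_h(x,z)$, where $\gamma=1-1/\tau$ and $\gamma=1$ respectively. Neither the thresholds nor the constants can be improved uniformly over all kernels and dimensions. For $\mu<1$, a kernel admits a growth constant independent of $f$ if and only if its symmetry coefficient is positive. For $C^1$ objectives strictly above the thresholds, we also prove that the iterates of a suitably damped Bregman gradient method converge, with no symmetry or strong convexity of the kernel.

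**Keywords:** Bregman distance, gradient dominated inequality, Bregman growth, error bound, symmetry coefficient, nonconvex minimization, convergence of iterates.

**AMS Mathematics Subject Classification:** Primary 90C26, 49J53; Secondary 65K05, 90C30

## 1 Introduction

Gradient inequalities are a basic tool in the analysis of descent methods. Let $f$ be differentiable on $\mathbb R^n$ with finite infimum $\nu$, and suppose that for some $\mu>0$,

$$\tfrac12\|\nabla f(x)\|^2\ge\mu(f(x)-\nu),\quad\forall x\in\mathbb R^n.\tag{1.1}$$

Then the set $S$ of minimizers is nonempty and

$$f(x)-\nu\ge\tfrac\mu2\operatorname{dist}(x,S)^2,\quad\forall x\in\mathbb R^n.\tag{1.2}$$

This implication turns estimates on function values into estimates on points. Versions of it appear in [11, 12, 5], and its counterpart for probability measures is the Otto–Villani theorem [15]. The usual proofs measure the length of a descent curve or invoke Ekeland's principle. Both rest on the triangle inequality.

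Bauschke, Bolte, Chen, Teboulle and Wang [2] extended (1.1) to the Bregman distance $D_h$ of a Legendre function $h$. With $Tx:=\nabla h^*(\nabla h(x)-\nabla f(x))$, their two gradient dominated conditions read

$$\text{(GD1)}\quad D_h(Tx,x)\ge\tau(f(x)-\nu),\qquad\qquad\text{(GD2)}\quad D_h(x,Tx)\ge\mu(f(x)-\nu).$$

They proved linear convergence of the values of the Bregman gradient method under relative smoothness, (GD1), and the existence of a *lower control function* comparing steps of different sizes. For convergence of the iterates they also required $h$ to be strongly convex. They showed that, for convex $f$, a Bregman growth condition implies (GD2) for a multiple of $f$. The analogue of (1.1) $\Rightarrow$ (1.2) was not considered there.

Error bounds for Bregman methods are studied in [18] for strongly convex kernels with Lipschitz gradient, where $D_h$ is comparable to the squared Euclidean distance. Bregman growth is a hypothesis in [17], and the lower control function is a hypothesis in [9] and [14, Section 6.3]. The recent work [7] uses restricted forms of relative strong convexity and of symmetry, while [6] studies the iterates through the Hessian norm of the kernel. To our knowledge, the following question has not been addressed:

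*Does gradient domination imply Bregman growth when the Bregman distance has no symmetry and no triangle inequality, even up to a constant?*

The answer depends on the size of $\tau$ and $\mu$, which plays no qualitative role in the Euclidean case. For every Legendre $h$ with $\operatorname{dom}h^*$ open, we prove that

$$f(x)-\nu\ge\gamma\min_{z\in S}D_h(x,z),\qquad\gamma=\begin{cases}1-1/\tau&\text{under (GD1) with }\tau>1,\\ 1&\text{under (GD2) with }\mu\ge1.\end{cases}\tag{1.3}$$

These are exactly the best constants valid for all such kernels in all dimensions. For $\tau\le1$ or $\mu<1$ no positive constant has this property. The minimizer is the *second* argument of $D_h$ in (1.3), whereas it is the first in the growth condition of [2]. In that order there is no universal constant for any $\tau$ or $\mu$.

Section 2 fixes the setting. Section 3 develops the main tool, a decrease principle in which nested Bregman balls replace the triangle inequality. Section 4 proves (1.3) and the convergence of iterates. Section 5 proves sharpness and identifies the kernels for which growth survives below $\mu=1$. They are exactly those for which one lower control function serves all objectives.

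**Notation.** We follow [16]. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, the conjugate of $h$ is $h^*$, and $s_+:=\max\{s,0\}$.

## 2 Preliminaries, the Problem and the Conditions

### 2.1 Bregman Distances and Bregman Balls

**Definition 2.1 (kernel)** A *kernel* is a proper lsc convex function $h:\mathbb R^n\to\,]-\infty,+\infty]$ which is essentially smooth, is strictly convex on $U:=\operatorname{int}\operatorname{dom}h$, and has $\operatorname{dom}h^*$ open.

Examples include $\|\cdot\|^p$ with $p>1$ and the Boltzmann–Shannon, Fermi–Dirac, Hellinger and Burg entropies. The map $\nabla h:U\to\operatorname{dom}h^*$ is a homeomorphism with inverse $\nabla h^*$ [16, Theorem 26.5]. Set

$$D_h(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle.$$

For $x,y,z\in U$ the following hold.

**(P1)** $D_h(x,z)=D_h(x,y)+D_h(y,z)+\langle\nabla h(y)-\nabla h(z),x-y\rangle$.

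**(P2)** $D_h(x,y)=D_{h^*}(\nabla h(y),\nabla h(x))=h(x)+h^*(\nabla h(y))-\langle x,\nabla h(y)\rangle$.

**(P3)** If $y\in[x,z]$, then $D_h(x,y)\le D_h(x,z)$. If $y=(x+z)/2$, then also $D_h(z,y)\le D_h(x,z)$.

The first two are standard. For (P3), the inner product in (P1) is nonnegative when $y\in[x,z]$, and it equals $D_h(y,z)+D_h(z,y)$ at the midpoint.

**Fact 2.2 (compact balls)** (cf. [4]) *For $x\in U$ and $r\ge0$, the set $B(x,r):=\{z\in U:D_h(x,z)\le r\}$ is compact.*

Indeed, by (P2) it is the image under $\nabla h^*$ of a sublevel set of $h^*-\langle x,\cdot\rangle$. That set is closed, is bounded because $x\in U$, and lies in the open set $\operatorname{dom}h^*$.

The *symmetry coefficient* of [3] is

$$\alpha(h):=\inf\{D_h(x,y)/D_h(y,x):x,y\in U,\ x\ne y\}\in[0,1].$$

By (P2), $\alpha(h^*)=\alpha(h)$. It vanishes for the four entropies above.

### 2.2 The Problem and the Blanket Assumption

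We consider the minimization of $f$ over $U$, and assume the following throughout.

**Assumption A**

(i) $h$ is a kernel.

(ii) $f:U\to\mathbb R$ is differentiable and $\nu:=\inf_Uf>-\infty$.

(iii) $\nabla h(x)-\nabla f(x)\in\operatorname{dom}h^*$ for all $x\in U$.

Item (iii) only ensures that (GD1) and (GD2) make sense. We write

$$\Delta(x):=f(x)-\nu,\qquad S:=\{z\in U:\Delta(z)=0\},\qquad T_\lambda x:=\nabla h^*(\nabla h(x)-\lambda\nabla f(x)),$$

and $T:=T_1$. The set $S$ is not assumed to be nonempty. The step $T_\lambda$ is defined for $0<\lambda\le1$, and for all $\lambda>0$ when $\operatorname{dom}h^*=\mathbb R^n$. Since $\nabla f(x)=\nabla h(x)-\nabla h(Tx)$, (P1) gives, for $x,u\in U$,

$$\langle\nabla f(x),x-Tx\rangle=D_h(x,Tx)+D_h(Tx,x),\tag{2.1}$$

$$D_h(x,Tx)\ge\langle\nabla f(x),x-u\rangle-D_h(u,x).\tag{2.2}$$

**Definition 2.3** Conditions (GD1) and (GD2) are required at all $x\in U$, with $\tau,\mu>0$. We say that $f$ has *Bregman growth with constant $\gamma>0$* if

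$$(\forall x\in U)(\exists z\in S)\quad\gamma D_h(x,z)\le\Delta(x).\tag{2.3}$$

Following [2, Assumption C], a function $\theta:\,]0,1]\to\,]0,+\infty[$ is a *lower control function* for $(f,h)$ if $D_h(T_\lambda x,x)\ge\theta(\lambda)D_h(Tx,x)$ for all $x\in U$ and $\lambda\in\,]0,1]$.

## 3 The Tools

### 3.1 A Decrease Principle without the Triangle Inequality

**Lemma 3.1 (moving the center)** *For $x,u,z\in U$ and $t\in[0,1]$,*

$$(1-t)D_h(x,z)\le D_h(x+t(u-x),z)+tD_h(u,x).$$

*Proof.* The function $k:=D_h(\cdot,z)$ is convex and nonnegative, and $D_k=D_h$. Hence

$$k(x+t(u-x))\ge k(x)+t\langle\nabla k(x),u-x\rangle=k(x)+t\big(k(u)-k(x)-D_h(u,x)\big).$$

It remains to drop the term $tk(u)\ge0$. ■

Thus a ball $B(x,r)$ shrinks when its center moves a fraction $t<1$ of the way to $u$ and its radius is replaced by $(1-t)r-tD_h(u,x)$. The next lemma exploits this. Its extremal argument is modeled on those behind Ekeland's principle and the drop theorem of Daneš [8].

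**Lemma 3.2 (decrease principle)** *Let $\phi:U\to\mathbb R$ be continuous, and let $x_0\in U$ satisfy $\phi(x_0)>0$. Suppose that at every $x$ with $0<\phi(x)\le\phi(x_0)$, the function $\phi$ is differentiable and*

$$(\exists u\in U)\quad\langle\nabla\phi(x),x-u\rangle\ge\phi(x)+D_h(u,x).\tag{3.1}$$

*Then there is $z\in U$ with $\phi(z)\le0$ and $D_h(x_0,z)\le\phi(x_0)$.*

*Proof.* Fix $c\in\,]0,1[$ and put $B:=B(x_0,\phi(x_0)/c)$. It suffices to find a point of $B$ where $\phi\le0$, since Fact 2.2 then allows us to let $c\uparrow1$. Suppose instead that $\phi>0$ on $B$.

For $x\in U$, define $E_x:=\phi(x)-cD_h(x,\cdot)$, so that $B=\{z\in U:E_{x_0}(z)\ge0\}$. Let

$$\mathcal K:=\{x\in B:\ (\exists s\in[0,1])\ E_x\le sE_{x_0}\text{ on }U\}.$$

This set contains $x_0$. It is compact, because $B$ and $[0,1]$ are compact and $x\mapsto E_x(z)$ is continuous for each $z$. Let $x$ minimize $\phi$ over $\mathcal K$, let $s$ be an associated number, and let $u$ be given by (3.1).

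Since $\phi(x)>0$, we have $u\ne x$, and so $D_h(u,x)>cD_h(u,x)$. Therefore, for small $t>0$, the point $y:=x+t(u-x)$ satisfies

$$0<\phi(y)\le(1-t)\phi(x)-ctD_h(u,x).$$

Combining this with Lemma 3.1, we get

$$E_y\le(1-t)E_x\le(1-t)sE_{x_0}\quad\text{on }U.$$

Evaluating at $y$ gives $0<\phi(y)\le(1-t)sE_{x_0}(y)$, so $y\in B$. Thus $y\in\mathcal K$ and $\phi(y)<\phi(x)$, a contradiction. ■

### 3.2 Kernels with a Positive Symmetry Coefficient

Estimates of the next two kinds are known in the theory of the Monge–Ampère equation, where approximate symmetry appears as the engulfing property [1, 10]. We include proofs in order to have explicit constants.

**Lemma 3.3 (scaling)** *Let $\alpha:=\alpha(h)>0$. Then $\operatorname{dom}h=\operatorname{dom}h^*=\mathbb R^n$. For $k\in\{h,h^*\}$, $a\in\mathbb R^n$, $v\ne0$ and $\lambda>0$,*

$$m(\lambda):=\min\{\lambda^{1+\alpha},\lambda^{1+1/\alpha}\}\le\frac{D_k(a+\lambda v,a)}{D_k(a+v,a)}\le\max\{\lambda^{1+\alpha},\lambda^{1+1/\alpha}\}.\tag{3.2}$$

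*Consequently,*

$$D_h(x,T_\lambda x)\ge m(\lambda)D_h(x,Tx),\qquad D_h(T_\lambda x,x)\ge\alpha^2m(\lambda)D_h(Tx,x).\tag{3.3}$$

*Proof.* Let $a\in\operatorname{int}\operatorname{dom}k$ and $\psi(\lambda):=D_k(a+\lambda v,a)$. As long as $a+\lambda v\in\operatorname{int}\operatorname{dom}k$, we have $\lambda\psi'(\lambda)=\psi(\lambda)+D_k(a,a+\lambda v)$. Hence

$$(1+\alpha)\psi(\lambda)\le\lambda\psi'(\lambda)\le(1+1/\alpha)\psi(\lambda).$$

In particular $\psi'$ cannot blow up at a finite $\lambda$. By essential smoothness [16, Lemma 26.2], the ray never meets the boundary of $\operatorname{dom}k$, so this domain is $\mathbb R^n$. Integration gives (3.2). The first part of (3.3) is (3.2) for $h^*$, by (P2). The second follows by exchanging the arguments of $D_h$ on both sides. ■

**Lemma 3.4 (chains)** *Let $\alpha:=\alpha(h)>0$. For all $x_0,\dots,x_N\in\mathbb R^n$,*

$$D_h(x_0,x_N)\le\frac9\alpha\sum_{j=0}^{N-1}\Big(\frac3\alpha\Big)^jD_h(x_j,x_{j+1}).$$

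*Proof.* Given $a,b,c\in\mathbb R^n$, put $a':=(a+b)/2$, $b':=b+\alpha(b-a')$ and $J:=\langle\nabla h(b)-\nabla h(c),a-b\rangle$. By (P3), (3.2), and (P3) again,

$$D_h(b',b)\le D_h(b',a')\le(1+\alpha)^{1+1/\alpha}D_h(b,a')\le4D_h(a,b).$$

By (P1), $0\le D_h(b',c)=D_h(b',b)+D_h(b,c)-\alpha J/2$. This bounds $J$, and we obtain

$$D_h(a,c)=D_h(a,b)+D_h(b,c)+J\le\frac9\alpha D_h(a,b)+\frac3\alpha D_h(b,c).$$

The claim follows by induction. ■

## 4 From Gradient Domination to Bregman Growth

### 4.1 The Growth Theorem

**Theorem 4.1** *Let $h$ be any kernel.*

(i) *If (GD1) holds with $\tau>1$, then $S\ne\emptyset$ and $f$ has Bregman growth with constant $1-1/\tau$.*

(ii) *If (GD2) holds with $\mu\ge1$, then $S\ne\emptyset$ and $f$ has Bregman growth with constant $1$.*

*Proof.* Let $\gamma$ be the stated constant. In both cases (2.1) gives

$$\langle\nabla f(x),x-Tx\rangle\ge\Delta(x)+\gamma D_h(Tx,x).$$

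Thus $\phi:=\Delta/\gamma$ satisfies (3.1) with $u=Tx$. Lemma 3.2 gives (2.3) at every point outside $S$. At a point $x\in S$, take $z=x$. ■

Below the thresholds, the same principle still bounds the distance to the approximate solutions.

**Proposition 4.2 (distance to sublevel sets)** *Let $x\in U$ and $0<\varepsilon<\Delta(x)$. Under (GD1), or under (GD2) with $\mu\le1$, there is $z\in U$ with $\Delta(z)\le\varepsilon$ and $D_h(x,z)\le\Theta(\Delta(x))$, where respectively*

$$\Theta(d):=\int_\varepsilon^d(d/s)^{1/\tau}\,ds,\qquad\Theta(d):=\mu\varepsilon\big((d/\varepsilon)^{1/\mu}-1\big).$$

*Proof.* Use these formulas for $d\ge\varepsilon$, set $\Theta=0$ on $[0,\varepsilon]$, and let $\phi:=\Theta\circ\Delta$. For $d>\varepsilon$, the first function satisfies $\Theta'(d)=1+\Theta(d)/(\tau d)$. The second satisfies $\Theta'(d)\ge1$ and $\mu d\,\Theta'(d)\ge\Theta(d)$. In both cases, at any $y$ with $\Delta(y)>\varepsilon$,

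$$\langle\nabla\phi(y),y-Ty\rangle=\Theta'(\Delta(y))\big(D_h(y,Ty)+D_h(Ty,y)\big)\ge\phi(y)+D_h(Ty,y).$$

Apply Lemma 3.2. ■

**Remark 4.3** (a) The conclusions at a point $x$ use gradient domination only on the sublevel set $\{f\le f(x)\}$.

(b) Let $\sigma>0$ and suppose that $T_{1/\sigma}$ is defined on $U$. Applied to $f/\sigma$, Theorem 4.1(ii) gives the second implication in

$$f-\sigma h\text{ convex}\ \Longrightarrow\ (\forall x\in U)\ \ \sigma D_h(x,T_{1/\sigma}x)\ge\Delta(x)\ \Longrightarrow\ \text{Bregman growth with constant }\sigma.$$

The first is [2, Lemma 3.7], and also follows from (2.2). For $h=\frac12\|\cdot\|^2$, the middle condition is (1.1) with constant $\sigma$. So the classical chain from strong convexity to quadratic growth holds for every kernel with no loss, provided that the constant is placed in the step size.

Symmetry allows a small value of $\mu$ to be traded for a long step.

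**Corollary 4.4** *Let $\alpha:=\alpha(h)>0$. Then (GD2) with any $\mu>0$ implies Bregman growth with constant $\min\{\mu^\alpha,\mu^{1/\alpha}\}$. The same holds under (GD1), with $\mu:=\alpha\tau$.*

*Proof.* Let $1/\lambda$ be the stated constant, so that $\mu m(\lambda)=\lambda$. By (3.3), $D_h(x,T_\lambda x)\ge\lambda\Delta(x)$, and Theorem 4.1(ii) applies to $\lambda f$. Finally, (GD1) implies (GD2) with $\mu=\alpha\tau$. ■

For $h=\frac12\|\cdot\|^2$ this is exactly (1.2).

### 4.2 Convergence of the Iterates

The proof of Lemma 3.2 moves from $x$ toward $Tx$. This suggests the following known line search scheme; see, e.g., [13].

**DBG – Damped Bregman Gradient Algorithm**

Fix $\delta\in\,]0,1[$ and $x_0\in U$. For $k\ge0$, set $d_k:=Tx_k-x_k$ and $x_{k+1}:=x_k+t_kd_k$, where $t_k$ is the largest $t\in\{\frac12,\frac14,\dots\}$ such that

$$f(x_k+td_k)\le f(x_k)+\delta t\langle\nabla f(x_k),d_k\rangle.\tag{4.1}$$

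By (2.1), either $d_k=0$ or $d_k$ is a descent direction, so $t_k$ exists.

**Theorem 4.5** *Let $h$ be any kernel and let $f\in C^1(U)$. Assume either (GD1) with $\delta\tau>1$, and set $\gamma:=\delta-1/\tau$, or (GD2) with $\delta\mu\ge1$, and set $\gamma:=\delta$. Then the DBG iterates converge to some $z\in S$, and*

$$\gamma D_h(x_k,z)\le\Delta(x_k)\le\Delta(x_0)\prod_{j<k}(1-t_j).\tag{4.2}$$

*Suppose in addition that, on each compact convex subset of $U$, $h$ is strongly convex and $\nabla f$ is Lipschitz. Then the values and the iterates converge linearly, at a rate that may depend on $x_0$.*

*Proof.* By (2.1), $-\delta\langle\nabla f(x_k),d_k\rangle\ge\Delta(x_k)+\gamma D_h(Tx_k,x_k)$. Hence

$$\Delta(x_{k+1})\le(1-t_k)\Delta(x_k)-\gamma t_kD_h(Tx_k,x_k),$$

which gives the second inequality in (4.2). By Lemma 3.1, the functions $E_k:=\Delta(x_k)-\gamma D_h(x_k,\cdot)$ satisfy $E_{k+1}\le(1-t_k)E_k$. Since $E_l(x_l)\ge0$ and every $t_j<1$, we obtain

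$$\gamma D_h(x_k,x_l)\le\Delta(x_k)\qquad(k\le l).\tag{4.3}$$

By Fact 2.2, the sequence stays in a compact subset of $U$. Let $z$ be a cluster point.

Suppose that $\nabla f(z)\ne0$. By continuity, there are $c>0$ and $\bar t\in\,]0,\frac12]$ such that

$$\langle\nabla f(x+td),d\rangle\le\delta\langle\nabla f(x),d\rangle\le-c$$

for all $x$ near $z$, $d=Tx-x$ and $t\in[0,\bar t]$. Whenever $x_k$ is near $z$, we then have $t_k\ge\bar t/2$, and $f$ decreases by at least $c\bar t/2$. This cannot happen infinitely often. Thus $\nabla f(z)=0$, and gradient domination gives $z\in S$. By monotonicity, $\Delta(x_k)\to0$.

Letting $x_l\to z$ along a subsequence in (4.3) completes (4.2). Any cluster point $z'$ then satisfies $D_h(z',z)=0$, so $x_k\to z$.

For the last claim, take a compact convex subset of $U$ containing all $x_k$ and $Tx_k$. Let $\sigma$ and $K$ be the strong convexity and Lipschitz constants on it. Then $-\langle\nabla f(x_k),d_k\rangle\ge\sigma\|d_k\|^2$, so (4.1) holds for all $t\le\min\{1,2(1-\delta)\sigma/K\}$. Therefore $\inf_kt_k>0$. We conclude from (4.2) and $\frac\sigma2\|x_k-z\|^2\le D_h(x_k,z)$. ■

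The additional hypothesis holds for every $f\in C^2(U)$ with any of the four entropies of Section 2.1. No lower control function is needed.

For the undamped method, positive symmetry removes both the lower control assumption and the strong convexity assumption from [2, Proposition 4.6(iii)].

**Proposition 4.6** *Let $\alpha:=\alpha(h)>0$, let $Lh-f$ be convex with $L>0$, and let $0<\lambda L<1+\alpha$. Assume (GD1) or (GD2), with any positive constant. Then the iterates $x_{k+1}:=T_\lambda x_k$ converge linearly to a point of $S$.*

*Proof.* We may assume (GD1), since $\alpha>0$. With $c:=(1+\alpha)/\lambda-L>0$, [2, Lemma 4.2] states that $f(x_{k+1})\le f(x_k)-cD_h(x_{k+1},x_k)$. Together with (3.3), this gives $\varrho\in[0,1[$ such that

$$\Delta(x_{k+1})\le\varrho\Delta(x_k),\qquad D_h(x_k,x_{k+1})\le\Delta(x_k)/(\alpha c).$$

Choose $N\ge1$ with $\varrho^N\le\alpha/6$. By Lemma 3.4, there is $A$ such that $D_h(x_k,x_{k+j})\le A\Delta(x_k)$ for all $k$ and $0\le j\le N$. Applying the lemma to the chain $x_k,x_{k+N},x_{k+2N},\dots,x_l$ gives $D_h(x_k,x_l)\le18A\Delta(x_k)/\alpha$ for all $l\ge k$.

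By Fact 2.2 there is a cluster point $z$. It belongs to $S$ and satisfies $D_h(x_k,z)\le18A\varrho^k\Delta(x_0)/\alpha$. Finally, (3.2) gives $D_h(x_k,z)\ge m(\|x_k-z\|)\min_{\|v\|=1}D_h(z+v,z)$ whenever $x_k\ne z$, and the minimum is positive. ■

## 5 Sharpness of the Thresholds and Constants

### 5.1 The Condition (GD2)

**Example 5.1** On $\mathbb R$, let $h(x)=|x|^p/p$ and $f=ch$, with $p,c>1$. Since $h'(Tx)=(1-c)h'(x)$, the point $0$ lies between $x$ and $Tx$. By (P2) and (P1),

$$D_h(x,Tx)\ge(c-1)|x|^p,\qquad D_h(Tx,x)\ge D_h(0,x)=(1-1/p)|x|^p.$$

Thus (GD2) holds with $\mu=p(c-1)/c$ and (GD1) holds with $\tau=(p-1)/c$. Both constants tend to $+\infty$ with $p$. However,

$$\Delta(x)=cD_h(x,0)=\frac c{p-1}D_h(0,x).$$

As $c>1$ is arbitrary, the constant $1$ in Theorem 4.1(ii) cannot be increased for any $\mu$. Moreover, no growth constant depending only on $\tau$ and $\mu$ exists when the arguments of $D_h$ in (2.3) are exchanged.

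For $\mu<1$ we can decide the question for each kernel. Let $\gamma_\mu(h)$ be the supremum of those $\gamma>0$ such that every $f$ satisfying Assumption A and (GD2) with constant $\mu$ has Bregman growth with constant $\gamma$. Set $\gamma_\mu(h):=0$ if there is no such $\gamma$.

**Theorem 5.2** *For every kernel $h$ and every $\mu\in\,]0,1[$,*

$$\frac13\Big(\frac{\alpha(h)}6\Big)^{1/\mu}\le\gamma_\mu(h)\le\frac2\mu\,\alpha(h)^{1-\mu}.\tag{5.1}$$

*Moreover, the following are equivalent:*

(i) *$\alpha(h)>0$;*

(ii) *$\gamma_\mu(h)>0$;*

(iii) *there is $\gamma>0$ such that every $f$ with (GD2) of constant $\mu$ satisfies (2.3) with $D_h(z,x)$ in place of $D_h(x,z)$;*

(iv) *one function $\theta$ is a lower control function for $(f,h)$ for every $f$.*

*Proof.* Write $\alpha:=\alpha(h)$.

*The lower bound.* We may assume $\alpha>0$. Put $q:=\alpha/6$. Starting from any $x_0$, Proposition 4.2 provides points with

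$$\Delta(x_{j+1})\le q\Delta(x_j),\qquad D_h(x_j,x_{j+1})\le q^{1-1/\mu}\Delta(x_j),$$

where we take $x_{j+1}=x_j$ if $x_j\in S$. By Lemma 3.4,

$$D_h(x_0,x_N)\le\frac{18}\alpha q^{1-1/\mu}\Delta(x_0)=3q^{-1/\mu}\Delta(x_0).$$

By Fact 2.2, $(x_N)$ has a cluster point. It lies in $S$ and satisfies the same bound.

*The upper bound.* Fix $z\in U$ and define

$$f(x):=D_h(x,z)-(1-\mu)\int_0^1D_h(z+t(x-z),z)\,t^{-1-\mu}\,dt.$$

The integral converges, because $D_h(z+t(x-z),z)\le tD_h(x,z)$. Differentiation under the integral sign gives

$$\nabla h(x)-\nabla f(x)=(1-\mu)\int_0^1\nabla h(z+t(x-z))\,t^{-\mu}\,dt.$$

This is an average of points in a compact subset of the convex set $\operatorname{dom}h^*$, so Assumption A(iii) holds.

Put $v:=x-z$, $\psi(t):=D_h(z+tv,z)$ and $\chi(t):=D_h(z,z+tv)=t\psi'(t)-\psi(t)$. Integrating the derivatives of $t^{-\mu}\psi(t)$ and $t^{-1}\psi(t)$, we find

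$$f(x)=\int_0^1\chi(t)\,t^{-1-\mu}\,dt,\qquad D_h(x,z)=\int_0^1\chi(t)\,t^{-2}\,dt.\tag{5.2}$$

Hence $\nu=0$ and $S=\{z\}$. Also $f(z+rv)=r^\mu\int_0^r\chi(t)t^{-1-\mu}dt$, and differentiating at $r=1$ gives

$$\langle\nabla f(x),x-z\rangle=\mu f(x)+D_h(z,x).$$

By (2.2) with $u=z$, the function $f$ satisfies (GD2) with constant $\mu$.

Now suppose that $x\ne z$ and $a:=D_h(z,x)/D_h(x,z)\le1$. The function $\chi$ is nondecreasing by (P3). Splitting the first integral in (5.2) at $t=a$, we get

$$f(x)\le a^{1-\mu}D_h(x,z)+\frac{a^{-\mu}}\mu D_h(z,x)\le\frac2\mu a^{1-\mu}D_h(x,z).$$

Choosing pairs $(x,z)$ with $a\to\alpha$ proves (5.1).

*The equivalences.* By (5.1), (i) and (ii) are equivalent, and together they imply (iii). By (3.3), (i) implies (iv).

For the converses, take $f=D_h(\cdot,z)$. Then $Tx=z$ for all $x$, so (GD2) holds with constant $1$, and hence with constant $\mu$. Thus (iii) gives $\alpha\ge\gamma$. Finally, $\nabla h(T_{1/2}x)$ is the midpoint of $\nabla h(x)$ and $\nabla h(z)$. By (P2) and (P3) for $h^*$, we have $D_h(T_{1/2}x,x)\le D_h(x,z)$. So (iv) gives $\alpha\ge\theta(1/2)$. ■

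Thus the (GD2) threshold of each kernel is either $0$ or $1$, according to whether $\alpha(h)$ is positive or zero.

### 5.2 The Condition (GD1)

No such dichotomy holds for (GD1). Define

$$a(p):=1-(1+p)e^{-p},\qquad b(p):=e^{-p}-1+p,\qquad\tau_*:=\max_{p>0}\frac{a(p)}p=0.298\ldots$$

**Proposition 5.3 (the entropy threshold)** *Let $h(x)=\sum_{i=1}^n(x_i\ln x_i-x_i)$. If (GD1) holds with $\tau>\tau_*$, then $f$ has Bregman growth with constant $\min\{\tau-\tau_*,\tau/(1+\tau)\}$. For $\tau=\tau_*$, the set $S$ can be empty.*

*Proof.* With $p_i:=\partial_if(x)$, we have

$$D_h(Tx,x)=\sum_ix_i\,a(p_i),\qquad D_h(x,T_\lambda x)=\sum_ix_i\,b(\lambda p_i).$$

So $f(x)=p\sum_ix_i$ with $p>0$ satisfies (GD1) with $\tau=a(p)/p$, and it has no minimizer in $U$.

Let $\tau>\tau_*$ and let $1/\lambda$ be the stated constant. By Theorem 4.1(ii) applied to $\lambda f$, it suffices to show that $\lambda a(p)\le\tau b(\lambda p)$ for all real $p$. For $p\le0$, since $\lambda-1\ge1/\tau$,

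$$\frac{b(\lambda p)}\lambda=\int_0^{|p|}(e^{\lambda s}-1)\,ds\ge(\lambda-1)\int_0^{|p|}se^s\,ds\ge\frac{a(p)}\tau.$$

For $p>0$, use $a(p)\le\min\{p^2/2,\tau_*p\}$ and $b(s)\ge s^2/(2+s)$ for $s>0$. These give

$$\frac{\lambda a(p)}{b(\lambda p)}\le a(p)\Big(\frac2{\lambda p^2}+\frac1p\Big)\le\frac1\lambda+\tau_*\le\tau.\qquad■$$

Nevertheless, over all kernels the threshold and the constant of Theorem 4.1(i) are optimal.

**Theorem 5.4** *Let $\tau>0$ and $\gamma>(1-1/\tau)_+$. There exist a dimension $n$, a strongly convex kernel $h$ on $\mathbb R^n$ with Lipschitz gradient, and $f\in C^1(\mathbb R^n)$ with a unique minimizer, such that $f$ satisfies (GD1) with constant $\tau$ and does not have Bregman growth with constant $\gamma$.*

The function $f$ will be a narrow valley along the edges of a cube. Let $n\ge2$ and $\mathbf 1:=(1,\dots,1)$. Parametrize the polygon $0,e_1,e_1+e_2,\dots,\mathbf 1$ at unit speed on $[0,n]$, and extend its first and last edges to rays. Let $\xi(t)$ be the average of this parametrization over $[t-\frac14,t+\frac14]$. Then $\xi\in C^1(\mathbb R;\mathbb R^n)$ and

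$$\xi(0)=0,\qquad\xi(n)=\mathbf 1,\qquad\xi_i'\ge0,\qquad\langle\mathbf 1,\xi(t)\rangle=t.$$

In particular $\|\xi'\|\le1$. For $t\in[0,n]$, the point $\xi(t)$ lies in $[0,1]^n$ and has at most two coordinates outside $\{0,1\}$.

**Lemma 5.5 (building a valley)** *Let $h$ be $\sigma$-strongly convex on $\mathbb R^n$ with $K$-Lipschitz gradient, and set*

$$W(t,r):=\max\{\langle\nabla h(\xi(t))-\nabla h(u),\xi'(t)\rangle:\ D_h(u,\xi(t))\le r\}.$$

*Suppose that a positive function $\bar F\in C^1[0,n]$ satisfies $\bar F'(t)>W(t,\tau\bar F(t))$ on $[0,n]$. Then there is a nonnegative $f\in C^1(\mathbb R^n)$, vanishing exactly at $0$, which satisfies (GD1) with constant $\tau$ and $f(\mathbf 1)\le\bar F(n)$.*

*Proof.* The standard inequality

$$\|\nabla h(x)-\nabla h(u)\|^2\le2KD_h(u,x)\tag{5.3}$$

gives $0\le W(t,r)\le\sqrt{2Kr}$. The function $W$ is continuous. Indeed, upper semicontinuity follows from compactness, and lower semicontinuity for $r>0$ follows by moving a feasible $u$ slightly toward $\xi(t)$.

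We may therefore choose $\eta>0$ such that $\bar F'>R(t,\bar F)$ on $[0,n]$, where

$$R(t,s):=W(t,(\tau+\eta)s)+\eta\sqrt s.$$

Note that $\eta\sqrt s\le R(t,s)\le C_0\sqrt s$, with $C_0:=\sqrt{2K(\tau+\eta)}+\eta$.

By Peano's theorem, $F'=R(t,F)$ has solutions on $[0,+\infty[$ with $F(0)=1/j$, for $j=1,2,\dots$ They satisfy $\eta/2\le(\sqrt F)'\le C_0/2$. By the Arzelà–Ascoli theorem, a subsequence converges to a solution $F$ with $F(0)=F'(0)=0$ and $F(t)\ge\eta^2t^2/4$. Comparing derivatives at a first contact point shows that $F<\bar F$ on $[0,n]$. Extend $F$ by $F(t):=C_0^2t^2/4$ for $t<0$.

For $x\in\mathbb R^n$, put $t:=\langle\mathbf 1,x\rangle$ and $w:=x-\xi(t)$. With $M\ge\max\{1,K\tau\}$, define

$$f(x):=F(t)+M\|w\|^2.$$

Only (GD1) remains to be checked. Since $\langle\mathbf 1,w\rangle=0$ and $\langle\mathbf 1,\xi'(t)\rangle=1$,

$$\langle\nabla f(x),w\rangle=2M\|w\|^2,\qquad\langle\nabla f(x),\xi'(t)\rangle=F'(t).\tag{5.4}$$

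Suppose that $u:=Tx$ satisfies $D_h(u,x)<\tau f(x)$. By (5.3) and (5.4),

$$4M^2\|w\|^2\le\|\nabla f(x)\|^2<2K\tau\big(F(t)+M\|w\|^2\big).$$

It follows that $F(t)>0$ and

$$\|w\|\le\frac{\sqrt{K\tau F(t)}}M,\qquad f(x)\le\Big(1+\frac{K\tau}M\Big)F(t),\qquad\|u-x\|^2\le\frac{4\tau F(t)}\sigma.$$

By (P1), $D_h(u,\xi(t))\le D_h(u,x)+\frac K2\|w\|^2+K\|w\|\|u-x\|$. Hence there is $C$, independent of $x$ and $M$, such that

$$D_h(u,\xi(t))\le(\tau+C/M)F(t)$$

and, by (5.4),

$$\big|F'(t)-\langle\nabla h(\xi(t))-\nabla h(u),\xi'(t)\rangle\big|\le K\|w\|\le\frac CM\sqrt{F(t)}.$$

Choose $M>C/\eta$. If $t>0$, we get $F'(t)<R(t,F(t))$. If $t<0$, (5.3) gives $|F'(t)|<C_0\sqrt{F(t)}$. Both contradict the definition of $F$. ■

*Proof of Theorem 5.4.* It suffices to construct, for each $\gamma$ with $(1-1/\tau)_+<\gamma<1$, pairs with $\limsup_{n\to\infty}f(\mathbf 1)/D_h(\mathbf 1,0)\le\gamma$. Since $\tau(1-\gamma)<1$, we can fix $\rho$ with

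$$1+\tau\gamma<\rho<\frac1{1-\gamma}.\tag{5.5}$$

*Step 1: a separable function.* Let $\varphi(0)=0$, and let $\varphi'$ be continuous with

$$\varphi'=1/\rho\ \text{ on }\,]-\infty,-1/n],\qquad\varphi'=1\ \text{ on }[0,1-1/n],\qquad\varphi'=\rho\ \text{ on }[1,+\infty[,$$

and affine on the two remaining intervals. Put $\Phi(x):=\sum_i\varphi(x_i)$ and $P(t):=\Phi(\xi(t))$. Then $t\le P(t)\le t+\rho$ on $[0,n]$.

Fix $t\in[0,n]$, $x:=\xi(t)$ and $u\in\mathbb R^n$. We have

$$\Phi(x)-\Phi(u)-\frac1\rho\langle\nabla\Phi(x),x-u\rangle=\sum_i\int_{u_i}^{x_i}\Big(\varphi'(s)-\frac{\varphi'(x_i)}\rho\Big)ds.$$

A term with $u_i\ge x_i$ is nonpositive. If $u_i<x_i$, the integrand is at most $\rho$ and is positive only within $[-1/n,1]$. It is positive only within $[-1/n,0]$ when $x_i=0$, and only within $[1-1/n,1]$ when $x_i=1$. The sum is therefore at most $n\cdot\rho/n+2\cdot2\rho=5\rho$. Equivalently,

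$$(\rho-1)\big(\Phi(x)-\Phi(u)\big)\le D_\Phi(u,x)+5\rho^2.\tag{5.6}$$

Define

$$\beta:=1-\frac{\tau\gamma}{\rho-1}\in\,]0,1[,\qquad c_0:=\frac{\tau(1+\rho)+5\rho^2}{\rho-1},\qquad q:=\frac\beta{1+c_0}.$$

From (5.6) and $\Phi(x)\ge t$ we obtain

$$D_\Phi(u,x)\le\tau(\gamma t+1+\rho)\ \Longrightarrow\ \Phi(u)\ge\beta t-c_0\ \Longrightarrow\ 1+\Phi(u)_+\ge q(1+t).\tag{5.7}$$

*Step 2: the kernel.* By (5.5), we can choose $\kappa>0$, independently of $n$, such that

$$\omega:=q^\kappa/\rho-(1-\gamma)>0.$$

Let $G(0)=0$ and $G'(s):=(1+\min\{s_+,n\})^\kappa$. For $\sigma>0$, define

$$h:=G\circ\Phi+\frac\sigma2\|\cdot\|^2.$$

Since $G$ is convex and increasing, $h$ is $\sigma$-strongly convex and

$$D_h(u,x)\ge G'(\Phi(x))D_\Phi(u,x)+\frac\sigma2\|u-x\|^2.\tag{5.8}$$

Its gradient is Lipschitz, because $G'\circ\Phi$ and $\nabla\Phi$ are bounded and Lipschitz.

*Step 3: the profile.* On $[0,n]$, put

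$$\bar F(t):=1+G(P(t))-(1-\gamma)G(t).$$

As $G'\ge1$ is nondecreasing and $0\le P(t)-t\le\rho$,

$$1\le\bar F(t)\le G'(P(t))(\gamma t+1+\rho).$$

Let $x=\xi(t)$ and $D_h(u,x)\le\tau\bar F(t)$. By (5.8) and (5.7),

$$G'(\Phi(u))\ge q^\kappa G'(t),\qquad\sigma\|u-x\|\le\sqrt{2\sigma\tau\bar F(t)}.$$

Also $\langle\nabla\Phi(u),\xi'(t)\rangle\ge1/\rho$, because the coordinates of $\xi'(t)$ are nonnegative and sum to one. Therefore

$$\begin{aligned}\langle\nabla h(x)-\nabla h(u),\xi'(t)\rangle&\le G'(P(t))P'(t)-\frac{q^\kappa}\rho G'(t)+\sqrt{2\sigma\tau\bar F(t)}\\&=\bar F'(t)-\omega G'(t)+\sqrt{2\sigma\tau\bar F(t)}.\end{aligned}$$

The function $\bar F$ does not depend on $\sigma$. So the hypothesis of Lemma 5.5 holds for small $\sigma$, and we let $f$ be the resulting function.

*Step 4: the ratio.* Since $\nabla h(0)=\mathbf 1$ and $n\le P(n)\le n+\rho$,

$$\frac{f(\mathbf 1)}{D_h(\mathbf 1,0)}\le\frac{1+\rho(1+n)^\kappa+\gamma G(n)}{G(n)-n},\qquad G(n)=\frac{(1+n)^{1+\kappa}-1}{1+\kappa}.$$

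The bound tends to $\gamma$ as $n\to\infty$. ■

**Remark 5.6** The dimension in Theorem 5.4 depends on $\tau$ and $\gamma$. We have not determined the best (GD1) threshold over all kernels in a fixed dimension. By Theorem 4.1 and Proposition 5.3, it lies in $[\tau_*,1]$. We also do not claim that the exponents in (5.1) are optimal.
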